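# A Square-Root Barrier for Approximating Randomly Perturbed LMIs by LMIs of Nearly the Same Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard safe approximations of a chance constrained linear matrix inequality (LMI) can be conservative by a factor of order $\sqrt{\ln(1/\epsilon)}$ in the level of perturbations, where $\epsilon$ is the risk. We prove that the exponent $1/2$ cannot be lowered by any polynomial-size system of LMIs whose individual orders are at most $m\cdot\mathrm{poly}(k,\ln m,\ln(1/\epsilon))$. Here $m$ is the order of the perturbed LMI and $k$ is the number of perturbations. The system is otherwise arbitrary, and no complexity hypothesis is used. In the hard instances $k$ is of order $\ln(1/\epsilon)$ and $m$ is quasi-polynomial in $k$. Within the same class of systems, the classical factor $\sqrt k$ for ellipsoidal and for interval uncertainty is optimal up to $k^{o(1)}$.

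## 1 The problem

Let $A_0,\dots,A_k$ belong to the space $\mathbf S^m$ of symmetric $m\times m$ matrices. We study the chance constraint

$$\mathrm{Prob}\{A(\sigma\xi)\not\succeq0\}\le\epsilon,\qquad A(\xi)=A_0+\sum_{i=1}^k\xi_iA_i, \tag{1}$$

in the setting of Nemirovski [17]:

- the perturbations $\xi_i$ are independent and satisfy
$$\mathbf E\,\xi_i=0,\qquad \mathbf E\exp\{\xi_i^2/4\}\le\sqrt2, \tag{2}$$
as do standard Gaussian variables and random signs;
- the matrices $A_i$ are affine in a decision vector. We take as decision vector the pencil $A=(A_0,\dots,A_k)$ itself. Every other instance is obtained from this one by an affine substitution.

For $U\subset\mathbf R^k$ put
$$\mathcal K_m(U)=\{A\in(\mathbf S^m)^{k+1}:\ A(\xi)\succeq0\ \ \forall\xi\in U\}.$$
We write $Q=\{-1,1\}^k$, and $B_r$ for the Euclidean ball of radius $r$ centered at the origin.

**Definition 1** [17]. *A set $\mathcal C$ of pencils is a $\kappa$-tight approximation of (1), $\kappa\ge1$, if*

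- *every $A\in\mathcal C$ satisfies (1) for all laws obeying (2), and*
- *$\mathcal C$ contains every $A$ which, for all these laws, satisfies (1) with $(\kappa\sigma,\epsilon/\kappa)$ in place of $(\sigma,\epsilon)$.*

**Definition 2.** *A set $\mathcal C$ has format $(S,N)$ if it is the projection of the solution set of at most $S$ LMIs, each of order at most $Nm$. The numbers of additional variables and of linear equations are unrestricted.*

The usual approximations all have polynomial $S$ and a factor $N$ polynomial in $k$. Examples are:

- the explicit LMI systems and the scenario systems of [17];
- the "arrow" approximations of [7, 23];
- the robust counterparts of [5, 6];
- every fixed level of the matrix sum-of-squares hierarchy [21].

Polynomially many linear and conic quadratic constraints can be added, since they split into LMIs of order 2.

For a scalar inequality, [17] gives an $O(1)$-tight approximation. For LMIs, the tightness bounds of the above constructions grow as $\epsilon\to0$ unless the dimensions are kept bounded. We ask whether a better designed system of LMIs could avoid this.

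## 2 The results

### 2.1 The main theorem

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is $C=C(\delta)$ with the following property. Let*
$$k\ge C,\qquad k\le N\le\exp\{k^{\delta/8}\},\qquad S\le\exp\{k^{\delta/8}\},\qquad m\ge\exp\{C\ln^2N\}. \tag{3}$$
*If a set $\mathcal C$ of format $(S,N)$ satisfies*
$$\mathcal K_m(B_{\kappa\sqrt k})\subset\mathcal C\subset\mathcal K_m(Q), \tag{4}$$
*then $\kappa\ge k^{1/2-\delta}$.*

For example, take $m=\lceil\exp\{\ln^3k\}\rceil$. Every $S$ polynomial in $m,k$ and every $N\ge k$ polynomial in $k,\ln m$ satisfy (3) for each fixed $\delta$ and all large $k$. Such systems therefore have $\kappa\ge k^{1/2-o(1)}$.

### 2.2 Random perturbations

**Corollary 1.** *Let $\sigma=1$, define $k$ by $2^{-k-1}\le\epsilon<2^{-k}$, and assume (3). Every $\kappa$-tight approximation of (1) of format $(S,N)$ has*
$$\kappa\ge\tfrac13k^{1/2-\delta}\ge\tfrac13\,(\ln(1/\epsilon))^{1/2-\delta}.$$
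*This remains true if the laws in Definition 1 are restricted to the standard Gaussian law alone, or to random signs alone.*

*Proof.* We may assume $\kappa\le\sqrt k$. By (2),
$$\mathrm{Prob}\{\|\xi\|_2>3\sqrt k\}\le2^{k/2}e^{-9k/4}\le\epsilon/\kappa. \tag{5}$$
Hence $\mathcal K_m(B_{3\kappa\sqrt k})\subset\mathcal C$.

For random signs, each point of $Q$ has probability greater than $\epsilon$, so $\mathcal C\subset\mathcal K_m(Q)$. For Gaussian noise and large $k$, a half-space at distance $\sqrt k$ from the origin has probability greater than $2^{-k}$. A closed convex set of probability at least $1-\epsilon$ thus contains $B_{\sqrt k}\supset Q$, and again $\mathcal C\subset\mathcal K_m(Q)$. Apply Theorem 1. ∎

The exponent $1/2$ is exact. Following [5], put $R=3\sqrt k$ and consider the system
$$\begin{bmatrix}X_i&RA_i\\RA_i&A_0\end{bmatrix}\succeq0,\quad i=1,\dots,k,\qquad\sum_iX_i\preceq A_0. \tag{6}$$
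Evaluating the $i$-th LMI on $(u,\xi_iu)$, with $\|\xi\|_2\le1$, and summing shows that (6) implies $A\in\mathcal K_m(B_R)$. So (6) is safe by (5). Conversely, if the Gaussian constraint (1) holds at level $3\sqrt k$, then $A\in\mathcal K_m(B_{3k})$, and $X_i=A_0/k$ solves (6). Thus (6) is $3\sqrt k$-tight.

The convex set $\mathcal K_m(B_R)$ is itself 3-tight. The loss in Corollary 1 is therefore caused by the LMI description and not by convexity.

### 2.3 Bounded perturbations

**Corollary 2.** *Let $U$ be the unit $\ell_p$-ball in $\mathbf R^k$, $2\le p\le\infty$, and assume (3). If $\mathcal C$ has format $(S,N)$ and $\mathcal K_m(\kappa U)\subset\mathcal C\subset\mathcal K_m(U)$, then $\kappa\ge k^{1/2-\delta}$.*

Indeed, after scaling we have $Q\subset U\subset B_{\sqrt k}$. In particular, for large $m$ the hierarchy of [21] has tightness factor at least $k^{1/2-\delta}$ up to a degree of order $k^{\delta/8}/\ln k$.

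For $p=2$ the factor $\sqrt k$ is attained by (6). For $p=\infty$, the matrix cube problem [6], split the indices into groups $g$ of size $s$, where $s$ divides $k$. Require
$$X_g\succeq\sum_{i\in g}\pm A_i\ \text{ for all choices of signs},\qquad\sum_gX_g\preceq A_0.$$
The choice $X_g=(s/k)A_0$ shows that these $2^sk/s+1$ LMIs of order $m$ satisfy (4) with $\kappa=\sqrt{k/s}$. So the bound on $S$ in Theorem 1 has the right form, up to the constant multiplying $\delta$. For $s=1$ this is the relaxation of [6], whose tightness factor for the cube is at most $\sqrt k$ [19].

### 2.4 Earlier work and scope

The exact conservativeness of the *particular* relaxation of [6] is known [13, 19]. Theorem 1 applies to all relaxations of a given format at once.

Testing $A\in\mathcal K_m(B_r)$ with $A_0=I$ amounts to computing the injective norm of a tensor of order 3. The usual source of lower bounds for that problem is random tensors, which give only the exponent $1/4$ [14]. We use a different construction.

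Lower bounds for arbitrary semidefinite descriptions of combinatorial problems are due to Lee, Raghavendra and Steurer [15]. See [12] for separable quantum states and [25] for recent exponential bounds. From [15] we take the plan of reducing a general description to sums of squares of low degree. The difficulty here is that the whole reduction may lose only a factor $k^\delta$.

The theorem says nothing about:

- LMIs of order $m^{1+c}$ with fixed $c>0$;
- convex constraints without a semidefinite description;
- instances with $m$ polynomial in $k$.

It also concerns tightness in the sense of Definition 1. It does not address the weaker property, shown in [17] for scenario systems, that each fixed strengthened solution is retained with high probability.

## 3 The techniques

The proof has three ingredients. Section 3.1 replaces a system of format $(S,N)$ by matrix functions on $Q$ of order at most $3N$, whatever $m$ is. Section 3.2 shows that noise turns such functions into approximate sums of squares of low degree. Section 3.3 builds a linear map that is nonnegative on these squares but not on all robustly feasible pencils.

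**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the operator, Frobenius and Schatten norms. Expectations on $Q$ are uniform unless a measure is indicated. A matrix function on $Q$ has the expansion $F=\sum_\alpha\widehat F_\alpha\xi^\alpha$, where $\xi^\alpha=\prod_{i\in\alpha}\xi_i$. Put
$$\|F\|_{L_p}=(\mathbf E\|F\|_F^p)^{1/p},\qquad T_\rho F=\sum_\alpha\rho^{|\alpha|}\widehat F_\alpha\xi^\alpha .$$
Equivalently, $T_\rho F(\xi)=\mathbf E_\eta F(\eta\circ\xi)$, where the $\eta_i$ are independent signs with mean $\rho$ and $\circ$ is the coordinatewise product.

Let $\Sigma_d$ be the cone of sums of functions $F^TF$ with $\deg F\le d$. It is preserved by sign changes of the variables, hence by $T_\rho$. A linear map $\Lambda$ from scalar functions on $Q$ to matrices is applied to matrix functions entry by entry, giving block matrices.

We use two known inequalities. The first is the Bonami–Beckner inequality [18]:
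$$\|T_\rho F\|_{L_{p'}}\le\|F\|_{L_p}\qquad\text{if }1<p\le p',\ \ \rho^2\le\frac{p-1}{p'-1}. \tag{7}$$
The matrix case follows from the scalar one because $\|T_\rho F\|_F\le T_\rho\|F\|_F$ pointwise.

The second is the smoothness inequality of [3]: for $p\ge2$,
$$\Big(\tfrac12\|X+Y\|_{S_p}^p+\tfrac12\|X-Y\|_{S_p}^p\Big)^{2/p}\le\|X\|_{S_p}^2+(p-1)\|Y\|_{S_p}^2 .$$
Applying it to block-diagonal matrices, one variable at a time, gives (cf. [4])
$$\Big(\mathbf E_\zeta\Big\|\sum_\alpha p^{-|\alpha|/2}\zeta^\alpha C_\alpha\Big\|_{S_p}^p\Big)^{2/p}\le\sum_\alpha\|C_\alpha\|_{S_p}^2. \tag{8}$$

### 3.1 Eliminating the order of the data

**Proposition 1.** *Let $m\ge4$, and let $\mathcal C$ have format $(S,N)$ and satisfy (4). There are functions $Y_s:Q\to\mathbf S_+^{\nu_s}$, $s=0,\dots,S$, with $\nu_s\le3N$ and the following property. If $m'\le m/2-1$ and a linear map $\Lambda:\mathbf R^Q\to\mathbf S^{m'}$ satisfies $\Lambda(Y_s)\succeq0$ for all $s$, then*
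$$\mathrm{Tr}(A_0\Lambda(1))+\sum_{i=1}^k\mathrm{Tr}(A_i\Lambda(\xi_i))\ge0\qquad\forall A\in\mathcal K_{m'}(B_{\kappa\sqrt k}). \tag{9}$$

*Proof.* **Step 1: factorization**, as in [10]. Write $\mathcal C=\pi(\mathcal Z)$, where $\pi$ is affine and $\mathcal Z$ is the set of points $w$ of an affine space with $\mathcal L_s(w)\succeq0$, $s=1,\dots,S$. Add the trivial block $\mathcal L_0\equiv1$.

Let $w^0$ be a relative interior point of $\mathcal Z$. The kernel of $\mathcal L_s(w^0)$ lies in the kernel of $\mathcal L_s(w)$ for all $w$ in the affine hull of $\mathcal Z$. On this hull, after these kernels are removed, the system is strictly feasible.

For $\xi\in Q$ and $u\in\mathbf R^m$, the affine function $w\mapsto u^T\pi(w)(\xi)u$ is nonnegative on $\mathcal Z$. Conic duality therefore gives square matrices $F_s(\xi,u)$, independent of $w$, such that
$$u^TA(\xi)u=\sum_s\|Z_s^{1/2}F_s(\xi,u)\|_F^2 \tag{10}$$
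whenever $w\in\mathcal Z$, $A=\pi(w)$ and $Z_s=\mathcal L_s(w)$.

**Step 2: linearization in $u$.** We differentiate at a zero, in the spirit of [20]. Condition (10) is semialgebraic in $(u,F_0,\dots,F_S)$. So the $F_s(\xi,\cdot)$ can be chosen semialgebraic, and are then continuously differentiable on an open dense set [8]. Since $Q$ is finite, they have a common point of differentiability $u_0$.

Suppose all $A_i$ annihilate $u_0$. Then (10) gives $Z_s^{1/2}F_s(\xi,u_0)=0$. Apply (10) at $u_0+tu$, divide by $t^2$ and let $t\to0$. This yields
$$A(\xi)=\sum_s\sum_jG_{s\xi j}^TZ_sG_{s\xi j},\qquad\xi\in Q, \tag{11}$$
where $G_{s\xi j}$ is the derivative at $u_0$ of the $j$-th column of $F_s(\xi,\cdot)$.

**Step 3: reduction of dimension.** Let $\mathcal G_s$ be the span of the maps $G_{s\xi j}$ over all $\xi,j$. Let $g_s(j)$ be the largest possible dimension of $\mathcal G_su_1+\dots+\mathcal G_su_j$, and put $h=\lfloor m/2\rfloor$. Each maximum is attained on a nonempty Zariski open set. We can therefore fix $u_1,\dots,u_h$ so that every subfamily attains it for every $s$. Put
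$$W_s^-=\sum_{i<h}\mathcal G_su_i,\qquad W_s=W_s^-+\mathcal G_su_h,\qquad\nu_s=\dim(W_s/W_s^-).$$
For $j\le h$, the dimension of $\mathcal G_su_h$ modulo $\sum_{i<j}\mathcal G_su_i$ equals $g_s(j)-g_s(j-1)$ and is at least $\nu_s$. Summing over $j$ gives $h\nu_s\le Nm$, whence $\nu_s\le3N$.

Choose $G_{s1},\dots,G_{s\nu_s}\in\mathcal G_s$ whose values at $u_h$ form a basis of $W_s/W_s^-$. We claim that if $G\in\mathcal G_s$ and $Gu_h\in W_s^-$, then the whole range of $G$ lies in $W_s$. This is the argument of Amitsur's lemma [2]. Suppose $Gu\notin W_s$. Modulo $W_s^-$ we have $G(u_h+tu)=tGu$. For small $t\ne0$, this vector and the $\nu_s$ vectors $G_{sa}(u_h+tu)$ are independent modulo $W_s^-$. That contradicts the maximality of $g_s(h)$.

Consequently $G_{s\xi j}=\sum_a(v_{s\xi j})_aG_{sa}+G'_{s\xi j}$, where $v_{s\xi j}\in\mathbf R^{\nu_s}$ and $G'_{s\xi j}$ has range in $W_s$. Define
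$$Y_s(\xi)=\sum_jv_{s\xi j}v_{s\xi j}^T .$$

**Step 4: conclusion.** Let $E$ be an $m\times m'$ matrix with orthonormal columns orthogonal to $u_0,\dots,u_h$. For $A\in\mathcal K_{m'}(B_{\kappa\sqrt k})$, the pencil $EAE^T$ belongs to $\mathcal C$ and annihilates $u_0,\dots,u_h$. It therefore has a representation (11). Evaluating this representation at $u_1,\dots,u_h$ shows that $Z_sW_s=0$. Hence
$$A(\xi)=\sum_s\sum_{a,b}(Y_s(\xi))_{ab}H_{s,ab},\qquad H_{s,ab}=E^TG_{sa}^TZ_sG_{sb}E .$$
The block matrices $H_s=[H_{s,ab}]$ are positive semidefinite. Apply to this identity the linear functional that sends $f(\xi)H$ to $\mathrm{Tr}(\Lambda(f)H^T)$. The left side of (9) becomes $\sum_s\mathrm{Tr}(\Lambda(Y_s)H_s)\ge0$. ∎

### 3.2 Noise turns positive functions into sums of squares

**Proposition 2.** *Let $Y:Q\to\mathbf S^\nu$ satisfy $0\preceq Y\preceq I$. Let $\lambda\ge1$, and let $J\ge1$ and $d\ge2J^2/\lambda$ be integers. With $\rho=e^{-2\lambda}J^{-1/2}$, there is $F\in\Sigma_d$ such that*
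$$\|T_\rho Y-F\|_{L_2}\le5\nu4^{-J}.$$

*Proof.* We alternate a small amount of noise with the removal of a square. Put $a=e^{-\lambda/J}$ and
$$Y_0=Y,\qquad Z_j=T_{a^2}Y_j,\qquad Y_{j+1}=Z_j-4^jZ_j^2 .$$
By induction, $0\preceq Y_j,Z_j\preceq4^{-j}I$. Unwinding the recursion gives
$$T_{e^{-2\lambda}}Y=Y_J+\sum_{j<J}T_{a^{2(J-1-j)}}(4^jZ_j^2). \tag{12}$$

Split $Z_j=P_j+R_j$ into its parts of degree at most $d$ and greater than $d$. Put $p=(1+a^{-2})/2\ge1+1/J$. We use one factor $T_a$ in (7) and the other to damp the high degrees:
$$\|R_j\|_{L_{2p}}\le a^d\|Y_j\|_{L_2}\le4^{-J}\sqrt\nu\,4^{-j}.$$
Since $Z_j^2-P_j^2=Z_jR_j+R_jZ_j-R_j^2$,
$$\|4^j(Z_j^2-P_j^2)\|_{L_p}\le2\|R_j\|_{L_{2p}}+4^j\|R_j\|_{L_{2p}}^2\le3\nu4^{-J}4^{-j}.$$

In (12), replace each $Z_j^2$ by $P_j^2$ and drop $Y_J$. The result lies in $\Sigma_d$, and the error has $L_p$-norm at most $5\nu4^{-J}$. Finally apply $T_{J^{-1/2}}$, which by (7) is a contraction from $L_{1+1/J}$ to $L_2$. ∎

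### 3.3 A map that squares of low degree cannot refute

**Proposition 3.** *For $\delta\in(0,1/2)$ there is $C_1(\delta)$ such that the following holds for all $k\ge3$ and $d\ge1$. There exist $q\le C_1d\ln k$, traceless matrices $O_1,\dots,O_k\in\mathbf S^{2^q}$ and a linear map $\Lambda_0:\mathbf R^Q\to\mathbf S^{2^q}$ with*

(a) *$\Lambda_0(1)=I$ and $\Lambda_0(\xi_i)=cO_i$, where $c\ge k^{-\delta/4}$;*

(b) *$\|\Lambda_0(\xi^\alpha)\|\le1$ for all $\alpha$;*

(c) *$\Lambda_0(F)\succeq0$ for all $F\in\Sigma_d$, of any order;*

(d) *$\|\sum_i\xi_iO_i\|\le\beta\|\xi\|_2$ for all $\xi\in\mathbf R^k$, where $\beta=O(1)\sqrt q\,\ln k$.*

The scalar part of the construction, Steps 1 and 2 below, is the method of Grigoriev [11] and Schoenebeck [22], in the form with linear codes that Tulsiani [24] used for cliques. The nearly maximal gap of Feige [9] for the Lovász function is its prototype. We attach a matrix to each constraint so that compatible constraints receive commuting matrices.

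*Proof.* **Step 1: the random data.** Put $\ell=\lceil10\ln k\rceil\le11\ln k$. Let $\theta\in(0,1/2)$ have binary entropy $\delta/32$, and set
$$\tau=\theta\ell,\qquad r=\lceil16d/\theta\rceil,\qquad n=\lceil2^{12/\theta}r\rceil,\qquad q=n\ell .$$
Let $V\subset\mathbf F_2^\ell$ be a maximal subspace whose nonzero words have weight at least $\tau$. By maximality, every word is within distance less than $\tau$ of $V$. Hence
$$c:=2^{-\ell}|V|\ge2^{-\delta\ell/32}\ge k^{-\delta/4}.$$

Split $\{1,\dots,q\}$ into $\ell$ groups of size $n$. Independently for $i=1,\dots,k$, form a set $R_i$ by drawing one uniform element from each group, and draw a uniform pattern $b_i\in\mathbf F_2^{R_i}$. Let
$$P_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Define $O_i$ as the Kronecker product of $q$ factors, the $j$-th being $P_{b_{ij}}$ for $j\in R_i$ and $I_2$ otherwise. It is a traceless symmetric involution.

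With probability greater than $1/2$,
$$\ell|I|-\Big|\bigcup_{i\in I}R_i\Big|<\frac{\tau|I|}4\qquad\text{whenever }1\le|I|\le r. \tag{13}$$
Indeed, fix $I$ with $|I|=s$. Each of its $s\ell$ draws repeats an earlier one with conditional probability at most $r/n$. So (13) fails for $I$ with probability at most $2^{s\ell}(r/n)^{\tau s/4}\le2^{-2s\ell}$. There are at most $k^s\le2^{s\ell}$ such sets, and $\sum_{s\ge1}2^{-s\ell}<1/2$.

Under (13), fewer than $\tau|I|/2$ pairs $(i,j)$ with $i\in I$ and $j\in R_i$ have $j$ in another set of the family.

**Step 2: a pseudo-expectation.** Assume (13). Let $V_i\subset\mathbf F_2^q$ be the copy of $V$ supported on $R_i$. For $w=(w_i)\in\bigoplus_iV_i$, let $|w|$ be the number of nonzero components, and put
$$\partial w=\sum_iw_i,\qquad\mathrm{sg}(w)=(-1)^{\sum_i\langle w_i,b_i\rangle}.$$
By the last remark of Step 1,
$$\mathrm{weight}(\partial w)\ge\tau|w|/2\qquad\text{if }|w|\le r. \tag{14}$$

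Call $v\in\mathbf F_2^q$ *derivable* if $v=\partial w$ with $|w|\le r/4$. Such a $w$ is unique by (14). Define a linear functional $\widetilde{\mathbf E}$ on functions of $z\in\mathbf F_2^q$ through the characters $\chi_v(z)=(-1)^{\langle v,z\rangle}$. Put $\widetilde{\mathbf E}\chi_v=\mathrm{sg}(w)$ if $v$ is derivable, and $\widetilde{\mathbf E}\chi_v=0$ otherwise.

We claim that $\widetilde{\mathbf E}f^2\ge0$ when $\deg f\le d\ell$. On vectors of weight at most $d\ell$, write $v\sim v'$ if $v+v'$ is derivable. This relation is transitive. If $v+v'=\partial w$ and $v'+v''=\partial w'$ with $|w|,|w'|\le r/4$, then (14) gives $|w+w'|\le4d\ell/\tau\le r/4$. Within the class of a vector $v_0$ we have
$$\widetilde{\mathbf E}\chi_{v+v'}=\widetilde{\mathbf E}\chi_{v+v_0}\cdot\widetilde{\mathbf E}\chi_{v'+v_0}.$$
So the moment matrix is block-diagonal with positive semidefinite blocks of rank one, which proves the claim.

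Let $e_i(z)$ be the indicator of the event that $z$ agrees with $b_i$ on $R_i$. The derivable vectors supported in $R_i$ are exactly those of $V_i$. To see this, let $|w|\le r/4$, and suppose $w$ has $s\ge1$ nonzero components other than the $i$-th. Apply (13) to these indices together with $i$. Then $\partial w$ has more than $\tau s-\tau(s+1)/2\ge0$ nonzero coordinates outside $R_i$. It follows that
$$\widetilde{\mathbf E}e_i=2^{-\ell}\sum_{\mathrm{supp}\,v\subset R_i}(-1)^{\langle v,b_i\rangle}\widetilde{\mathbf E}\chi_v=2^{-\ell}|V|=c .$$

**Step 3: the map $\Lambda_0$.** For $z\in\mathbf F_2^q$ and $\eta\in Q$ put
$$\Xi_i=e_i(z)O_i+(1-e_i(z))\eta_iI .$$
Whenever $e_i(z)=1$, the $j$-th factor of $O_i$ is $P_{z_j}$ or $I_2$. So for fixed $z,\eta$ the $\Xi_i$ are commuting symmetric involutions, and the substitution $f\mapsto f(\Xi)$ is an algebra homomorphism on $\mathbf R^Q$. With $\eta$ uniform, define
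$$\Lambda_0(f)=\widetilde{\mathbf E}_z\mathbf E_\eta f(\Xi),\qquad\text{so that}\qquad\Lambda_0(\xi^\alpha)=\widetilde{\mathbf E}\Big[\prod_{i\in\alpha}e_i\Big]\prod_{i\in\alpha}O_i .$$
This gives (a). The function $\prod_{i\in\alpha}e_i$ is zero or the indicator of a subcube. The absolute values of its Fourier coefficients therefore sum to at most 1, which gives (b).

For (c), let $\deg F\le d$ and $F(\Xi)=\sum_\alpha\widehat F_\alpha\otimes\Xi^\alpha$. For any vector $\psi$,
$$\psi^T\Lambda_0(F^TF)\psi=\mathbf E_\eta\widetilde{\mathbf E}_z\|F(\Xi)\psi\|_2^2 .$$
The coordinates of $F(\Xi)\psi$ have degree at most $d\ell$ in $z$, so this is nonnegative by Step 2.

**Step 4: one density matrix.** Let $X\succeq0$ with $\mathrm{Tr}X=1$ be fixed. We show that, over the random data,
$$\mathbf E\,(\mathrm{Tr}XO_i)^2\le2/k. \tag{15}$$

The map $U\mapsto(P_0UP_0+P_1UP_1)/2$ has eigenvectors $I_2,P_0,P_1,P_0P_1$, with eigenvalues $1,0,0,-1$. Let $U$ range over the $4^q$ Kronecker products of these four matrices. Let $\mu_g(U)$ be the mean of the corresponding eigenvalues over the $g$-th group.

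The vectors $2^{-q/2}\mathrm{vec}\,U$ form an orthonormal eigenbasis of $\mathbf E(O_i\otimes O_i)$, with eigenvalues $\prod_g\mu_g(U)$. Thus
$$\mathbf E(\mathrm{Tr}XO_i)^2=\sum_U\omega(U)\prod_g\mu_g(U),\qquad\omega(U)=2^{-q}\,\mathrm{Tr}(U^TXUX).$$
The numbers $\omega(U)$ sum to 1 and lie in $[0,2^{-q}]$. Also,
$$\sum_U8^{\,n\sum_g|\mu_g(U)|}\le2^\ell\,(8+1+1+1/8)^q .$$
So the set where $\sum_g|\mu_g|\ge0.9\ell$ has $\omega$-measure at most
$$2^\ell(81/16)^q\,8^{-0.9q}\le(2\cdot0.8^n)^\ell\le0.9^\ell .$$
Outside this set, $|\prod_g\mu_g|\le0.9^\ell$ by the inequality of arithmetic and geometric means. Since $0.9^\ell\le1/k$, we obtain (15).

**Step 5: all density matrices.** Uniform bounds of this kind are known for uniformly random Pauli matrices [16]. We give a short argument based on approximation by Gibbs states [1, 15].

Fix a density matrix $X$ and $t\in(0,1)$. Start from $H=0$, and put $X_H=e^H/\mathrm{Tr}\,e^H$. As long as some $O\in\{\pm O_i\}$ has $\mathrm{Tr}((X-X_H)O)>t$, replace $H$ by $H+tO$.

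The potential $\ln\mathrm{Tr}\,e^H-\mathrm{Tr}XH$ is nonnegative and starts at $q\ln2$. The Golden–Thompson inequality and Hoeffding's lemma give
$$\ln\mathrm{Tr}\,e^{H+tO}\le\ln\mathrm{Tr}\,e^H+t\,\mathrm{Tr}X_HO+t^2/2 .$$
Each step thus lowers the potential by at least $t^2/2$. So some word of at most $2q/t^2$ signed indices determines an $H$ with $|\mathrm{Tr}((X-X_H)O_i)|\le t$ for all $i$.

Now fix such a word in advance, and condition on the matrices whose indices occur in it. Let $M$ count the remaining $i$ with $|\mathrm{Tr}X_HO_i|\ge t$. By (15) and independence, $\mathbf Ee^M\le\exp\{4/t^2\}$. There are at most $(2k+1)^{2q/t^2}$ words. The probability that some word has $M\ge8q\ln k/t^2$ is therefore at most $\exp\{-q/t^2\}$.

Summing over $t=2^{-j}$, $j\ge1$, we find that with probability greater than $1/2$,
$$\#\{i:\ |\mathrm{Tr}XO_i|\ge2t\}\le10\,q\ln k/t^2$$
for all density matrices $X$ and all these $t$. Split the values $|\mathrm{Tr}XO_i|$ into dyadic ranges down to $2/k$. This gives $\sum_i(\mathrm{Tr}XO_i)^2\le O(1)q\ln^2k$. Taking $X=\psi\psi^T$ and using the Cauchy–Schwarz inequality proves (d).

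Each of (13) and (d) has probability greater than $1/2$, so some realization has both. ∎

### 3.4 Proof of Theorem 1

Let $Y_0,\dots,Y_S$ be given by Proposition 1, and put $\nu=3N$ and $K=\nu(S+1)$. We construct a map $\Lambda$ with $\Lambda(Y_s)\succeq0$ for all $s$ and then apply (9). This condition is unaffected if we discard the common kernel of the values of $Y_s$, or apply a fixed nonsingular congruence to $Y_s$.

**Normalization.** Discard these kernels, and let a probability measure $\mu$ on $Q$ maximize $\sum_s\ln\det\mathbf E_\mu Y_s$, as in $D$-optimal design. The optimality condition gives
$$\sum_s\mathrm{Tr}\big((\mathbf E_\mu Y_s)^{-1}Y_s(\xi)\big)\le K\qquad\forall\xi\in Q .$$
After congruences we may therefore assume
$$\mathbf E_\mu Y_s+\mathbf EY_s=I,\qquad\mathbf E\,\mathrm{Tr}Y_s\le\nu,\qquad\mathrm{Tr}Y_s(\xi)\le K. \tag{16}$$

**First smoothing.** This step makes the degree needed below independent of $S$. Put $\rho_1=1/(2\ln K)$ and $\phi=\mathrm{Tr}Y_s$. By (7) and (16),
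$$\|T_{\rho_1}\phi\|_{L_{4\ln K}}\le\|\phi\|_{L_{1+1/\ln K}}\le e\nu .$$
Hence $T_{\rho_1}\phi>e^2\nu$ with probability at most $K^{-4}$. Let $Y_s'$ be zero on this event and equal to $T_{\rho_1}Y_s$ elsewhere. Then
$$0\preceq Y_s'\preceq e^2\nu I,\qquad\|T_{\rho_1}Y_s-Y_s'\|_{L_2}\le1/K .$$

**Second smoothing.** Set
$$J=\lceil\log_2(30\nu)\rceil,\qquad\lambda=\frac\delta8\ln k,\qquad d=\lceil2J^2/\lambda\rceil,\qquad\rho_2=k^{-\delta/4}J^{-1/2}.$$
For large $k$ we have $\lambda\ge1$. Proposition 2, applied to $Y_s'/(e^2\nu)$, gives
$$T_{\rho_1\rho_2}Y_s=F_s+\Delta_s,\qquad F_s\in\Sigma_d,\qquad\|\Delta_s\|_{L_2}\le\frac{5e^2}{900}+\frac1K\le\frac1{10}. \tag{17}$$

Take $q$, $O_i$ and $\Lambda_0$ from Proposition 3 for this $d$. Since $N\ge k$, we have $q\le C_2(\delta)\ln^2N$. For a suitable $C$, condition (3) then ensures $m':=2^q\le m/2-1$.

**Random signs.** Put $p=q+\ln(S+1)$ and $\rho_3=p^{-1/2}$. For $\zeta\in Q$ define
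$$\Lambda_\zeta(f)=\sum_\alpha\rho_3^{|\alpha|}\zeta^\alpha\widehat f_\alpha\,\Lambda_0(\xi^\alpha).$$
This is $\Lambda_0$ composed with $T_{\rho_3}$ and a change of signs, so $\Lambda_\zeta(F_s)\succeq0$. By (8), property (b) and (17),
$$\big(\mathbf E_\zeta\|\Lambda_\zeta(\Delta_s)\|_{S_p}^p\big)^{1/p}\le2^{q/p}\|\Delta_s\|_{L_2}\le\frac15 .$$
Thus $\|\Lambda_\zeta(\Delta_s)\|>1$ with probability at most $5^{-p}<1/(S+1)$. Fix $\zeta$ such that $\|\Lambda_\zeta(\Delta_s)\|\le1$ for all $s$, and put
$$\Lambda(f)=\Lambda_\zeta(T_{\rho_1\rho_2}f)+(\mathbf E_\mu f+\mathbf Ef)\,I .$$
By (16) and (17),
$$\Lambda(Y_s)=\Lambda_\zeta(F_s)+\Lambda_\zeta(\Delta_s)+I\succeq0 .$$
Moreover, with $\rho=\rho_1\rho_2\rho_3$,
$$\Lambda(1)=3I,\qquad\Lambda(\xi_i)=\rho c\,\zeta_iO_i+(\mathbf E_\mu\xi_i)I .$$

**The test pencil.** Let $A_0=\kappa\sqrt k\,\beta I$ and $A_i=-\zeta_iO_i$. By (d), this pencil belongs to $\mathcal K_{m'}(B_{\kappa\sqrt k})$. Since $\mathrm{Tr}\,O_i=0$ and $O_i^2=I$, inequality (9) reads $3\kappa\sqrt k\,\beta\ge\rho ck$. Therefore
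$$\kappa\ \ge\ \frac{k^{1/2-\delta/2}}{O(1)\,\ln K\,\sqrt{Jpq}\,\ln k}.$$
By (3), $\ln K$ and $J$ are $O(k^{\delta/8})$, while $p$ and $q$ are $O(k^{\delta/4})$, with constants depending only on $\delta$. The denominator is thus $O(k^{7\delta/16}\ln k)$, which is at most $k^{\delta/2}$ for large $k$. Hence $\kappa\ge k^{1/2-\delta}$. ∎
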